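\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\title{$k$-contraction and dominance characterize the robust absence of invariant tori in time-periodic Lurie systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oscillations in a multi-stable Lurie system are usually excluded either by $2$-contraction or by dominance. We show that a combination of the two is necessary and sufficient for excluding them robustly under periodic time variation. Consider the systems on $\R^n$ whose Jacobians lie in a given compact convex set, and fix $k\in\{2,\dots,n\}$. The period maps of all time-periodic systems in this class, and in a slightly larger one, have no $C^1$ quasi-periodic torus of dimension $k-1$ if and only if every bundle of the finest dominated splitting of the class has dimension less than $k$, contracts $k$-volumes, or expands $k$-volumes. When this fails, every compactly supported $k$-dimensional flow can be embedded in an arbitrarily small enlargement of the class. For $k=2$ the condition also implies that every bounded solution of a time-invariant system in the class converges to an equilibrium. In particular, $3$-contraction suffices for convergence when the Jacobians are irreducible Metzler matrices. We evaluate the condition exactly for two families of networked systems and obtain a convergence test for excitatory Hopfield networks.
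\end{abstract}

\section{Introduction}

Closing the loop around a linear time-invariant system $\dot x=Ax+Bu$, $y=Cx$, with a nonlinear feedback $u=-\Phi(t,y)$ gives the Lurie system
\begin{equation}\label{lurie}
\dot x=Ax-B\Phi(t,Cx),\qquad x\in\R^n .
\end{equation}
In absolute stability theory $\Phi$ is known only through a bound, and one seeks properties shared by all the resulting closed loops. If the Jacobian of $\Phi$ has norm at most one, then the Jacobian of~\eqref{lurie} lies in the compact convex set
\begin{equation}\label{ball}
\cJ=\{A-B\Delta C:\ \|\Delta\|\le1\}.
\end{equation}
Slope bounds on the individual components of $\Phi$ lead to other compact convex sets. Memories, switches and decision networks are built to have several equilibria. For such systems the question is whether the loop can oscillate, and two theories address it.

The first is $k$-contraction (Smith, 1986; Muldowney, 1990; Wu et al., 2022). A time-invariant system that contracts areas has no closed orbits, and its bounded solutions converge (Li and Muldowney, 1995). Ofir, Ovseevich and Margaliot (2022) certify $k$-contraction of~\eqref{lurie} by a Riccati inequality for compound matrices, the $k$-ARI, and use the case $k=2$ to prove convergence in networks. Angeli et al.\ (2022) exclude oscillations by common Lyapunov functions for second compounds. Matveev and Pogromsky (2026) give necessary and sufficient conditions for volume contraction itself, on compact positively invariant sets.

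The second theory is dominance, in which invariant cones split the linearized flow into stronger and weaker parts (Miranda-Villatoro et al., 2018; Forni and Sepulchre, 2019). The convergence theorem for tridiagonal cooperative systems (Smillie, 1984) is of this type.

Each theory gives sufficient conditions for the absence of oscillations, and neither contains the other. They have been combined in special situations. Hirsch (1989) treats cooperative systems in $\R^3$ with negative divergence. Li and Muldowney (2000) use higher compounds on an invariant manifold that is given in advance. Cecilia et al.\ (2023) use quadratic cones to certify $k$-contraction. This leaves open whether $2$-contraction is ever necessary, and whether Jacobian bounds can exclude oscillations by some third mechanism.

We settle both questions for robust exclusion of oscillations in time-periodic systems. Every compact convex set $\cJ$ has a finest dominated splitting. Our condition $(\mathrm C_k)$ asks that each bundle of this splitting have dimension less than $k$, contract $k$-volumes, or expand $k$-volumes. All systems are defined on the whole of $\R^n$. We prove the following.
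\begin{itemize}
\item $(\mathrm C_k)$ holds if and only if the period maps of the time-periodic systems with Jacobians in some neighbourhood of $\cJ$ have no $C^1$ quasi-periodic torus of dimension $k-1$ (Theorem~\ref{main}).
\item When $(\mathrm C_k)$ fails, counterexamples exist in much smaller families. Under a Lie algebra rank condition, $k$ neutral Floquet modes arise in a Lurie system with almost the same data. A single fixed nonlinearity with a periodic input and a small model error produces a torus (Theorem~\ref{narrow}).
\item $(\mathrm C_2)$ implies that bounded solutions of time-invariant systems converge (Theorem~\ref{conv}). For such systems the condition is sufficient but not necessary. It makes $k$-contraction with $k>2$ usable in convergence proofs.
\end{itemize}

The principle that small perturbations can mix Lyapunov exponents inside an undominated bundle goes back to Ma\~n\'e and was developed by Bonatti et al.\ (2003) and Bochi and Bonatti (2012). The latter paper also explains how an identity block generates arbitrary dynamics. Our converse follows this principle. Those works perturb the derivative in all directions, which a feedback channel cannot do, so we use a semigroup argument that only needs to steer one vector at a time. In the direct implication, the difficulty is that the splitting need not have a uniform spectral gap, so no invariant manifold is at hand on which to apply Bendixson's argument. We replace it by a sequence of graphs over open sets.

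Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, and $\sigma_1\ge\sigma_2\ge\cdots$ the singular values, padded with zeros when needed. The multiplicative and additive compounds are $X^{(k)}$ and $J^{[k]}$, and $\mu$ is the matrix measure induced by a norm. The symbols $c,\eta,\beta$ denote positive constants.

Section~\ref{prelim} collects the background. Section~\ref{results} states and discusses the theorems, and Section~\ref{proofs} proves them. Section~\ref{nets} treats networked systems, and Section~\ref{end} lists open questions.

\section{Preliminaries}\label{prelim}

\subsection{Dominated splittings}

Let $\cJ\subset\R^{n\times n}$ be nonempty, compact and convex, and let $\cJ_\eps$ be its closed $\eps$-neighbourhood. A \emph{system of class} $\cJ$ is an equation $\dot x=f(t,x)$ on $\R^n$, where $f$ is measurable in $t$ and $C^1$ in $x$, $f(\cdot,0)$ is bounded, and $\partial_xf(t,x)\in\cJ$ everywhere.

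A \emph{signal} is a measurable function $L:\R\to\cJ$. Its \emph{transition matrix} $X_L(t)$ solves $\dot X=L(t)X$, $X(0)=I$. The set $\cU(\cJ)$ of signals is convex, and it is compact and metrizable in the weak$^*$ topology. The shift $\theta_tL=L(t+\cdot)$ is a chain transitive continuous flow on it, and $X_L(t)$ is continuous in $(t,L)$ (Colonius and Kliemann, 2000, Ch.~4).

A \emph{dominated splitting} is a decomposition $\R^n=E_1(L)\oplus\dots\oplus E_r(L)$, continuous in $L\in\cU(\cJ)$, such that $X_L(t)E_j(L)=E_j(\theta_tL)$ and
\begin{equation}\label{dom}
|X_L(t)w|\le ce^{-\eta t}|X_L(t)v|,\qquad t\ge0,
\end{equation}
for all unit vectors $v\in E_i(L)$ and $w\in E_j(L)$ with $i<j$. The case $r=1$ is allowed. By compactness, the projections onto the bundles are uniformly bounded.

By Selgrade's theorem there is a unique finest dominated splitting, and the flow induced on the projectivization of each of its bundles is chain transitive (Selgrade, 1975; Colonius and Kliemann, 2000, Ch.~5). That is, any two pairs $(L,\R v)$ with $0\ne v\in E_j(L)$ are joined by finitely many orbit segments of duration at least one, with arbitrarily small jumps between them. From now on $E_1,\dots,E_r$ is the finest splitting, and
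\[
p_j=\dim E_1+\dots+\dim E_{j-1}.
\]
The numbers $p_2,\dots,p_r$ are the \emph{dominated indices} of $\cJ$.

Domination is equivalent to the existence of strictly invariant cone fields (Bonatti et al., 2005, App.~B; Bochi and Gourmelon, 2009). We use three standard tests.
\begin{itemize}
\item[(D1)] Let $P=P^T$ be nonsingular with $p$ negative eigenvalues, $0<p<n$. If $J^TP+PJ+2\lambda P\prec0$ on $\cJ$ for some $\lambda\ge0$, then $p$ is dominated, and solutions in the bundles with $p_j\ge p$ decay exponentially and uniformly. This is $p$-dominance (Forni and Sepulchre, 2019).
\item[(D2)] If every matrix in $\cJ$ is Metzler and irreducible, then $1$ is dominated. Indeed, the matrices $X_L(1)$ then form a compact set of entrywise positive matrices.
\item[(D3)] Order eigenvalues by decreasing real part. If the $p$th and $(p+1)$st eigenvalues of some $J\in\cJ$ have the same real part, then $p$ is not dominated.
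\end{itemize}

\subsection{Contraction and expansion of volumes}

We call $\cJ$ \emph{$k$-contractive} if $\mu(J^{[k]})\le-\eta$ on $\cJ$ for some norm. This is equivalent to a uniform estimate
\[
\|X_L(t)^{(k)}\|=\sigma_1\cdots\sigma_k(X_L(t))\le ce^{-\eta t},\qquad t\ge0 .
\]
Given the estimate, a suitable norm is $\sup_{t\ge0,L}e^{\eta t}|X_L(t)^{(k)}z|$.

\begin{Definition}
Let $\dim E_j\ge k$. The bundle $E_j$ is \emph{$k$-contracting} if the product of the $k$ largest singular values of $X_L(t)|_{E_j(L)}$ is at most $ce^{-\eta t}$ for all $L$ and $t\ge0$. It is \emph{$k$-expanding} if the product of the $k$ smallest ones is at least $c^{-1}e^{\eta t}$. It is \emph{$k$-neutral} if it is neither. The set $\cJ$ satisfies \emph{condition $(\mathrm C_k)$} if it has no $k$-neutral bundle.
\end{Definition}

Since singular values are ordered, $(\mathrm C_k)$ implies $(\mathrm C_{k+1})$.

\begin{Lemma}\label{basic}
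\begin{itemize}
\item[(a)] The space $\bigoplus_{i\le j}E_i(L)$ depends only on the values of $L$ for $t<0$. The space $\bigoplus_{i\ge j}E_i(L)$ depends only on its values for $t>0$.
\item[(b)] For $t\ge0$, the $l$th singular value of the restriction of $X_L(t)$ to $E_j(L)$, or to $\bigoplus_{i\ge j}E_i(L)$, equals $\sigma_{p_j+l}(X_L(t))$ up to a factor that is uniformly bounded above and below.
\item[(c)] There is $\eps_0>0$ such that, for every compact convex $\cK$ with $\cJ\subset\cK\subset\cJ_{\eps_0}$, the finest splitting of $\cK$ extends that of $\cJ$. If $\cJ$ satisfies $(\mathrm C_k)$, then so does $\cK$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) By~\eqref{dom}, a solution that starts outside $\bigoplus_{i\ge j}E_i(L)$ outgrows every solution that starts inside it. If two signals with the same future gave different spaces, we would get two solutions each of which outgrows the other. The other claim follows by reversing time.

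(b) After uniformly bounded changes of coordinates, $X_L(t)$ is block diagonal. By~\eqref{dom}, the singular values of each block are at most a constant times those of the preceding blocks.

(c) The compact invariant sets $\cU(\cJ_\eps)$ decrease to $\cU(\cJ)$. Strictly invariant cone fields extend to a neighbourhood of $\cU(\cJ)$, so the splitting extends to $\cU(\cJ_\eps)$ for small $\eps$. It stays the finest one, because an index that is dominated for $\cK$ is dominated for $\cJ$. By submultiplicativity and compactness, $E_j$ is $k$-contracting exactly when, at one time $t>0$, the relevant product is less than one for all $L$. This persists by continuity. The same applies to expansion.
\end{proof}

\subsection{Four known results}

\begin{itemize}
\item[(K1)] Let $d\ge2$. A subsemigroup of $SL_d(\R)$ that has nonempty interior and acts transitively on the lines of $\R^d$ is the whole group (San Martin and Tonelli, 1995).
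\item[(K2)] Consider $\dot X=(A+\sum_iu_iN_i)X$, $X(0)=I$, with controls in a compact convex neighbourhood of zero. Let $\mathfrak g$ be the Lie algebra generated by $A$ and the $N_i$. Let $G_0$ be the connected group of the ideal of $\mathfrak g$ generated by the $N_i$. The set reached at a given time $T>0$ has nonempty interior in $e^{TA}G_0$ (Jurdjevic and Sussmann, 1972).
\item[(K3)] Suppose that an $\omega$-limit point of a bounded solution of a $C^1$ vector field is not an equilibrium. Then some arbitrarily $C^1$-small, compactly supported perturbation of the field has a nonconstant periodic solution (Pugh, 1967; see Li and Muldowney, 1996).
\item[(K4)] Suppose that the $\omega$-limit set of a bounded solution of a $C^1$ vector field consists of equilibria, and that at each of them the Jacobian has at most one eigenvalue on the imaginary axis, counting multiplicity. Then the solution converges (Hale and Raugel, 1992).
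\end{itemize}

\section{Main result}\label{results}

The \emph{period map} $F$ of a $T$-periodic system sends $x(0)$ to $x(T)$. It is a $C^1$ diffeomorphism of $\R^n$. A periodically driven system oscillates in a trivial sense, so the oscillations of interest are those with phases of their own.

\begin{Definition}
A \emph{conservative manifold} is a compact, connected, orientable $C^1$ submanifold $M\subset\R^n$ without boundary such that $F(M)=M$ and $F$ preserves a probability measure whose support is $M$. It is a \emph{quasi-periodic torus} if $F|_M$ is conjugate to a translation of a torus with dense orbits.
\end{Definition}

A quasi-periodic torus of dimension one carries a response with one frequency incommensurate with the forcing. A closed orbit of a time-invariant system is a conservative manifold of dimension one.

\begin{Theorem}\label{main}
Let $\cJ\subset\R^{n\times n}$ be nonempty, compact and convex, and let $2\le k\le n$. The following are equivalent, where all periods $T>0$ are allowed.
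\begin{itemize}
\item[(i)] $\cJ$ satisfies $(\mathrm C_k)$.
\item[(ii)] For some $\eps>0$, no periodic system of class $\cJ_\eps$ has a conservative manifold of dimension $k-1$ or more.
\item[(iii)] For some $\eps>0$, no periodic system of class $\cJ_\eps$ has a quasi-periodic torus of dimension $k-1$.
\item[(iv)] For some $\eps>0$, every periodic signal in $\cJ_\eps$ has fewer than $k$ Floquet multipliers on the unit circle, counting multiplicity.
\end{itemize}
Suppose that these conditions fail. Let $\eps>0$, and let $\psi_\tau$ be the flow of a compactly supported $C^1$ vector field on $\R^k$. Then, for all small $\tau>0$, the period map of some periodic system of class $\cJ_\eps$ equals $\psi_\tau$ on an invariant $k$-dimensional subspace.
\end{Theorem}

The class $\cJ_\eps$ is large. The next result shows that failure of $(\mathrm C_k)$ is already visible in two much smaller families.

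\begin{Theorem}\label{narrow}
Let $2\le k\le n$, suppose that $\cJ$ violates $(\mathrm C_k)$, and let $\eps>0$.
\begin{itemize}
\item[(a)] Assume that $\cJ$ is the set~\eqref{ball} and that the Lie algebra it generates contains $\mathfrak{sl}_n$. Let $Z\in\R^{k\times k}$ with $\det Z>0$. Then there are a constant $\delta$ with $|\delta|\le\eps$ and a measurable periodic gain with $\|\Delta(t)\|\le1+\eps$ such that the period map of
\[
\dot x=(A+\delta I)x-B\Delta(t)Cx
\]
acts as $Z$ on an invariant $k$-dimensional subspace.
\item[(b)] Assume that $\cJ$ is the closed convex hull of the Jacobians of a $C^1$ field $f_0:\R^n\to\R^n$. Then there are a smooth periodic input $w$ and a term $e$ of the same period, with $|e|\le\eps$ and $\|\partial_xe\|\le\eps$, such that
\[
\dot x=f_0(x)+w(t)+e(t,x)
\]
has a quasi-periodic torus of dimension $k-1$.
\end{itemize}
\end{Theorem}

In~(a), a rotation $Z$ gives a conservative sphere of dimension $k-1$. For $k=2$ and an irrational rotation, this is a quasi-periodic circle. So, under the rank condition, statements (ii) and~(iv) of Theorem~\ref{main} need only be tested on Lurie systems with the same $B$ and $C$. For a minimal single-input single-output system, the rank condition holds unless some real shift of the transfer function is an even function (Brockett, 1983).

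\begin{Theorem}\label{conv}
If $\cJ$ satisfies $(\mathrm C_2)$, then every bounded solution of every time-invariant system of class $\cJ$ converges to an equilibrium.
\end{Theorem}

The three theorems are proved in Section~\ref{proofs}. We first record two consequences. The first says that, in the absence of dominance, $k$-contraction is necessary.

\begin{Corollary}\label{nec}
Suppose that $\cJ$ contains a Hurwitz matrix and that none of the indices $1,\dots,k-1$ is dominated. Then the conditions of Theorem~\ref{main} hold if and only if $\cJ$ is $k$-contractive.
\end{Corollary}

\begin{proof}
We have $\dim E_1\ge k$, and the Hurwitz matrix prevents $E_1$ from being $k$-expanding. Hence $(\mathrm C_k)$ makes $E_1$ $k$-contracting, and $\cJ$ is $k$-contractive by Lemma~\ref{basic}(b). Conversely, by the same lemma, $k$-contractivity makes every bundle of dimension at least $k$ $k$-contracting.
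\end{proof}

The second says that each leading one-dimensional bundle raises by one the order of contraction that suffices for convergence.

\begin{Corollary}\label{cones}
If $\cJ$ is $k$-contractive and the indices $1,\dots,k-2$ are dominated, then $\cJ$ satisfies $(\mathrm C_2)$. In particular, this holds if $\cJ$ is $3$-contractive and consists of irreducible Metzler matrices.
\end{Corollary}

\begin{proof}
A bundle of dimension at least two has $p_j\ge k-2$. The singular values of $X_L(t)$ then satisfy
\[
\sigma_{p_j+1}\sigma_{p_j+2}\le\sigma_{k-1}\sigma_k\le(\sigma_1\cdots\sigma_k)^{2/k},
\]
so the bundle is $2$-contracting. The last claim follows from (D2).
\end{proof}

Thus the $k$-ARI of Ofir et al.\ (2022) with $k=3$ is a convergence test for Lurie systems whose Jacobians lie in such a Metzler set.

\begin{Remark}
For systems on $\R^n$ with a compact convex set of Jacobians, Theorem~\ref{conv} contains several known criteria. Under $2$-contraction in a fixed norm, every bundle of dimension at least two is $2$-contracting. Under $1$-dominance, $E_1$ is a line and the other bundles contract. For tridiagonal matrices with positive off-diagonal bands, the additive compounds of orders below $n$ are irreducible and Metzler (Schwarz, 1970), so every bundle is a line. Corollary~\ref{cones} with $n=k=3$ is the irreducible case of Hirsch's criterion.
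\end{Remark}

\begin{Remark}
The margin $\eps$ in~(iv) cannot be dropped. Let $\cJ$ be the segment from $\diag(1,1,-5)$ to $\diag(1,-5,-5)$. No periodic signal in $\cJ$ has two multipliers of modulus one. However, the splitting is trivial by (D3), and its only bundle is $2$-neutral.

Time variation is also essential for the converse. Hopfield networks with symmetric weights do not oscillate at any gain (Cohen and Grossberg, 1983), although $(\mathrm C_2)$ can fail for them.
\end{Remark}

\section{Proof of main result}\label{proofs}

\subsection{Sufficiency}

\begin{Proposition}\label{suff}
If $\cJ$ satisfies $(\mathrm C_k)$ with $k\ge2$, then no periodic system of class $\cJ$ has a conservative manifold of dimension $k-1$.
\end{Proposition}

\begin{proof}
Suppose that $M$ is such a manifold, and let $T$ be the period. For the solutions $x(t),y(t)$ that start at $x,y\in\R^n$, put
\[
L_{x,y}(t)=\int_0^1\partial_xf\big(t,sx(t)+(1-s)y(t)\big)\,ds .
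\]
By convexity this is a signal. It depends continuously on $(x,y)$ by dominated convergence. For $i\ge0$,
\begin{equation}\label{secant}
F^ix-F^iy=X_{L_{x,y}}(iT)(x-y),\qquad DF^i(x)=X_{L_{x,x}}(iT),
\end{equation}
and $L_{Fx,Fy}=\theta_TL_{x,y}$.

\medskip\noindent\emph{Step 1: all chords of $M$ lie in one bundle.}
Let $(x,y)\in M\times M$, $x\ne y$, be recurrent for $F\times F$. Let $j$ be the smallest index for which $x-y$ has a nonzero component in $E_j(L_{x,y})$. The vectors $F^ix-F^iy$ are bounded, so by~\eqref{dom} their components in the later bundles tend to zero. Passing to the limit along return times gives
\begin{equation}\label{chord}
x-y\in E_j(L_{x,y}).
\end{equation}
Recurrent pairs are dense, by Poincar\'e recurrence for the product measure. The sets of pairs $x\ne y$ defined by~\eqref{chord}, for $j=1,\dots,r$, are disjoint and relatively closed, so they cover all pairs of distinct points. The space of such pairs is connected. Therefore~\eqref{chord} holds with one $j$ for all $x,y\in M$.

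Letting $y\to x$ gives $T_xM\subset E_j(L_{x,x})$. Hence $\dim E_j\ge k-1$. By $(\mathrm C_k)$, either $\dim E_j=k-1$, or $E_j$ is $k$-contracting, or $E_j$ is $k$-expanding. Reversing time replaces $\cJ$ by $-\cJ$, reverses the order of the bundles, and exchanges the last two cases. It suffices to exclude the first two.

\medskip\noindent\emph{Step 2: the case $\dim E_j=k-1$.}
The space $\cU(\cJ)$ is compact and contractible, so $E_j$ is a trivial bundle. Choose linear maps $\Theta(L):\R^n\to\R^{k-1}$ that are continuous in $L$ and invertible on $E_j(L)$. Fix $x\in M$ and define
\[
h:M\to\R^{k-1},\qquad h(y)=\Theta(L_{y,x})(y-x).
\]
By~\eqref{chord}, $x$ is the only zero of $h$. Moreover $h(y)=\Theta(L_{x,x})(y-x)+o(|y-x|)$, so this zero has local degree $\pm1$. But a continuous map from a closed oriented $(k-1)$-manifold to $\R^{k-1}$ has degree zero. This is a contradiction.

\medskip\noindent\emph{Step 3: a sequence of graphs.}
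Assume now that $E_j$ is $k$-contracting. Write $E^+=\bigoplus_{i<j}E_i$ and $E^-=\bigoplus_{i\ge j}E_i$, and consider the closed cone $\cC=\bigcup_LE^+(L)$. The past of any signal can be joined to the future of any other. Lemma~\ref{basic}(a) therefore gives
\begin{equation}\label{cone}
\cC\cap E^-(L)=\{0\},\qquad X_L(t)\,\cC\subset\cC
\end{equation}
for all $L$ and $t\ge0$.

Fix a signal $L_0$. Let $\pi$ be the projection onto $V=E^-(L_0)$ along $E^+(L_0)$. By~\eqref{cone}, $\pi$ maps each $E^-(L)$ isomorphically onto $V$. The inverse $R(L):V\to E^-(L)$ is continuous in $L$, and~\eqref{chord} gives
\[
x-y=R(L_{x,y})(\pi x-\pi y),\qquad x,y\in M .
\]
Thus $\pi$ embeds $M$ as a $C^1$ submanifold $M'\subset V$. The same identity shows that $(\pi|_M)^{-1}$, with prescribed derivative $R(L_{x,x})$ at $\pi x$, satisfies the hypothesis of Whitney's $C^1$ extension theorem. Hence $M$ lies in a $C^1$ graph over $V$ whose tangent space at each $x\in M$ is $E^-(L_{x,x})$.

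Let $\Gamma_0$ be the part of this graph over an open neighbourhood $O_0$ of $M'$. If $O_0$ is small, then the nonzero chords and tangent vectors of $\Gamma_0$ make an angle with $\cC$ that is bounded away from zero. Otherwise, shrinking $O_0$ to $M'$ would produce a unit vector in $\cC\cap E^-(L_{x,y})$ for some $x,y\in M$.

For $i\ge1$ put $\Gamma_i=F^{-i}(\Gamma_0)\supset M$. By~\eqref{secant} and~\eqref{cone}, no nonzero chord or tangent vector of $\Gamma_i$ lies in $\cC$. Since $\ker\pi\subset\cC$, the map $\pi$ is a diffeomorphism from $\Gamma_i$ onto an open set $O_i\subset V$. Hence
\[
H_i=\pi\circ F^i\circ(\pi|_{\Gamma_i})^{-1}:O_i\to O_0
\]
is a $C^1$ diffeomorphism with $H_i(M')=M'$.

We next estimate $DH_i$ at $\pi x$, for any $x\in\Gamma_i$. Let $L$ equal $L_0$ for $t<0$ and $L_{x,x}$ for $t\ge0$. Then $E^+(L)=\ker\pi$. The lift of $v\in V$ to $T_x\Gamma_i$ therefore differs from $R(L)v$ by a vector of $E^+(L)$. It follows that
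\[
DH_i(\pi x)=\pi\,Q\,X_L(iT)\,R(L),
\]
where $Q$ is the projection onto $T_{F^ix}\Gamma_0$ along $E^+(\theta_{iT}L)\subset\cC$. The angle bound makes $Q$ uniformly bounded. By Lemma~\ref{basic}(b), $k$-volumes in $E^-$ contract uniformly. Thus
\begin{equation}\label{small}
\sup_{O_i}\|(DH_i)^{(k)}\|\le ce^{-\eta i}.
\end{equation}

\medskip\noindent\emph{Step 4: Stokes' theorem.}
Choose a smooth $(k-1)$-form $\omega$ with compact support in $O_0$ and $\int_{M'}\omega=1$. Define $\kappa:[0,1]\times M'\to V$ by $\kappa(s,z)=sz$, and let $N_i=\kappa^{-1}(O_i)$. This is an open part of the cylinder, and it contains $\{1\}\times M'$.

Since $H_i$ is a homeomorphism onto $O_0$, the form $(H_i\circ\kappa)^*\omega$ has compact support in $N_i$. Its restriction to $s=0$ vanishes. Stokes' theorem holds for pull-backs of smooth forms by $C^1$ maps, so
\[
1=\Big|\int_{M'}H_i^*\omega\Big|=\Big|\int_{N_i}(H_i\circ\kappa)^*d\omega\Big| .
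\]
By~\eqref{small}, the right-hand side tends to zero. This contradiction completes the proof.
\end{proof}

\subsection{Necessity}

The next result produces $k$ neutral Floquet modes from two weak controllability properties.

\begin{Proposition}\label{mix}
Let $k\ge2$, let $\cJ$ have a $k$-neutral bundle, and let $\cK$ be as in Lemma~\ref{basic}(c). Assume the following.
\begin{itemize}
\item[(A)] There are $T_0>0$ and $L_0\in\cU(\cJ)$ such that $X_{L_0}(T_0)h$ is a time-$T_0$ transition matrix of $\cK$ for every $h\in SL_n(\R)$ near $I$.
\item[(B)] There is $\rho>0$ with this property: if $L\in\cU(\cJ)$, $|v|=1$ and $|w-X_L(1)v|\le\rho$, then $X_{L'}(1)v=w$ for some $L'\in\cU(\cK)$.
\end{itemize}
Let $Z\in\R^{k\times k}$ with $\det Z>0$. Then there are $T>0$, $L\in\cU(\cK)$ and $\delta\in\R$, with $|\delta|$ as small as desired, such that $e^{\delta T}X_L(T)$ acts as $Z$ on an invariant $k$-dimensional subspace.
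\end{Proposition}

\begin{proof}
We may take $L_0$ to be $T_0$-periodic. Put $g_0=X_{L_0}(T_0)$. Let $E_j$ be the $k$-neutral bundle, and let $d\ge k$ be its dimension. We use block notation for the $g_0$-invariant decomposition
\[
\R^n=V^+\oplus E\oplus V^-,\qquad V^+=\bigoplus_{i<j}E_i(L_0),\quad E=E_j(L_0),\quad V^-=\bigoplus_{i>j}E_i(L_0).
\]
Let $\cS$ be the set of maps $X_L(t)|_E$ with positive determinant, where $L\in\cU(\cK)$, $t>0$ and $X_L(t)E=E$. We call $t$ a \emph{duration} of this element. The set $\cS$ is a semigroup, and durations add under multiplication.

\medskip\noindent\emph{Step 1: every transition matrix yields an element of $\cS$.}
Let $X=X_L(t)$ with $L\in\cU(\cK)$ and $t\ge0$. Let $\tilde L$ equal $L_0$ before time $0$, $L$ on $[0,t]$, and $L_0(\cdot-t)$ after time $t$. Group its bundles into the three spaces with $i<j$, $i=j$ and $i>j$.

By Lemma~\ref{basic}(a), at time $0$ the first space is $V^+$ and the first two span $V^+\oplus E$. At time $t$ the last space is $V^-$ and the last two span $E\oplus V^-$. So the three spaces at time $0$ are the images of $V^+,E,V^-$ under a block upper triangular matrix $U_0$. At time $t$ they are the images under a block lower triangular matrix $U_1$. Both matrices have identity diagonal blocks. They and their inverses are bounded independently of $L$ and $t$, because the angles between bundles are bounded below. Therefore
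\[
U_1^{-1}XU_0=\diag(m^+,m,m^-).
\]
The block $m$ has three properties.
\begin{itemize}
\item It is invertible, continuous in $t$, and equal to $I$ at $t=0$. Hence $\det m>0$.
\item By Lemma~\ref{basic}(b), applied to $L$ and to $\tilde L$, its singular values are uniformly comparable with those of $X|_{E_j(L)}$.
\item If $v,w\in E$ and $Xv=w$, then $mv=w$. Indeed, $U_0^{-1}v\in v+V^+$ and $U_1^{-1}w\in w+V^-$.
\end{itemize}

By~\eqref{dom}, the moduli of the eigenvalues of $g_0$ decrease strictly from block to block. Hence $g_0^NU_1^{-1}g_0^{-N}$ and $g_0^{-N}U_0g_0^N$ tend to $I$ as $N\to\infty$, uniformly in $L$ and $t$. These matrices lie in $SL_n(\R)$. By~(A), both $hg_0$ and $g_0h$ are time-$T_0$ transition matrices of $\cK$ for $h\in SL_n(\R)$ near $I$. So for one large even $N$, the matrices $g_0^NU_1^{-1}$ and $U_0g_0^N$ are always time-$NT_0$ transition matrices of $\cK$. Multiply $X$ by the first on the left and by the second on the right. With $a=g_0^N|_E$, we obtain
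\begin{equation}\label{ama}
ama\in\cS,\qquad\text{with duration }t+2NT_0 .
\end{equation}

\medskip\noindent\emph{Step 2: up to scalars, $\cS$ contains every map with positive determinant.}
Let $v,w\in E$ be nonzero. Selgrade's theorem for $\cJ$ gives a chain from $(L_0,\R av)$ to $(L_0,\R a^{-1}w)$ with arbitrarily small jumps. By~(B), each jump in direction can be carried out exactly during the last unit of time of the preceding segment. Concatenation gives a transition matrix $X$ of $\cK$ with $Xav\in\R a^{-1}w$. The corresponding element~\eqref{ama} maps $\R v$ to $\R w$. Thus $\cS$ is transitive on lines.

By~(A), $\cS$ contains $ah$ for all $h\in SL(E)$ near $I$. After normalizing determinants, (K1) shows that every automorphism of $E$ with positive determinant has a positive multiple in $\cS$.

For rotations, these multiples can be chosen in a fixed compact subset of $(0,\infty)$. Indeed, let $R\in SO(E)$ and choose $s>0$ with $sa^{-1}R\in\cS$. Then $s(aha^{-1})R\in\cS$ for all $h\in SL(E)$ near $I$, so the same $s$ serves a neighbourhood of $R$. The claim follows because $SO(E)$ is compact.

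\medskip\noindent\emph{Step 3: equalizing $k$ singular values.}
Fix an orthonormal basis of $E$, and let $\Pi$ be the span of its first $k$ vectors. We claim that $\cS$ has elements of arbitrarily long duration that act on $\Pi$ as a scalar $b>0$, with $|\log b|$ bounded.

By Step~2, $s_0I\in\cS$ for some $s_0>0$. If $s_0=1$, the powers of this element prove the claim.

Suppose that $s_0<1$. Since $E_j$ is not $k$-contracting, for every $t$ there is a signal $L$ for which the $k$ largest singular values of $X_L(t)|_{E_j(L)}$ have product at least one. The corresponding element $g=ama$ satisfies $\sigma_1\cdots\sigma_k(g)\ge\beta$, with $\beta$ independent of $t$.

Multiplying $g$ on both sides by rotations gives the diagonal matrix of its singular values, in any order we choose. Take the $k$ cyclic orders of the first $k$ singular values and multiply the resulting matrices. By Step~2, a multiple of this product lies in $\cS$, with a factor bounded above and below. This element has duration at least $t$, and it acts on $\Pi$ as a scalar $b\ge\beta'$, with $\beta'>0$ independent of $t$. Multiplication by a power of $s_0I$ brings $b$ into $[\min\{\beta',s_0\},1]$.

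If $s_0>1$, we use the $k$ smallest singular values and the fact that $E_j$ is not $k$-expanding. This gives $b\le\beta'$, and a power of $s_0I$ brings $b$ into $[1,\max\{\beta',s_0\}]$. The claim is proved.

Finally, multiply by a fixed positive multiple of $\diag(Z,I_{d-k})$ that lies in $\cS$. We get transition matrices $X_L(T)$, with $T$ arbitrarily large, that act on $\Pi$ as $bZ$ with $|\log b|$ bounded. Take $\delta=-T^{-1}\log b$.
\end{proof}

To pass from maps to differential equations we use an elementary perturbation.

\begin{Lemma}\label{realize}
Given $T,K,\eps>0$, there is $\rho>0$ with the following property. Let $L$ be measurable with $\|L(t)\|\le K$, and let $G:\R^n\to\R^n$ be $C^1$ with $\|DG-X_L(T)\|\le\rho$ everywhere. Then $G$ is the time-$T$ map of an equation $\dot z=g(t,z)$ with $\|\partial_zg(t,z)-L(t)\|\le\eps$. If $G$ is linear, then so is $g(t,\cdot)$. If $G(0)=0$, then $g(t,0)=0$.
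\end{Lemma}

\begin{proof}
Put $\phi=X_L(T)^{-1}G-\mathrm{id}$ and $G_t=X_L(t)\big(\mathrm{id}+\frac tT\phi\big)$ for $0\le t\le T$. For small $\rho$, each $G_t$ is a diffeomorphism with a uniformly Lipschitz inverse. The family $G_t$ is the solution map of
\[
g(t,z)=L(t)z+T^{-1}X_L(t)\,\phi\big(G_t^{-1}(z)\big).
\]
The second term has Jacobian $O(\rho)$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{main}]
Assume~(i). By Lemma~\ref{basic}(c), some $\cJ_\eps$ satisfies $(\mathrm C_k)$, and hence $(\mathrm C_l)$ for all $l\ge k$. Proposition~\ref{suff} gives~(ii), and (ii) implies~(iii).

For a periodic signal in $\cJ_\eps$, multipliers that belong to different bundles have different moduli. So $k$ multipliers of modulus one would belong to a single bundle. The $k$th compound of the period map on that bundle would have an eigenvalue of modulus one, and the bundle would be $k$-neutral. This proves~(iv).

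Now assume that (i) fails. It suffices to consider small $\eps$. Put $\cK=\cJ_{\eps/3}$. Lemma~\ref{realize} with linear $G$ gives~(A). With
\[
G=X_L(1)+\big(w-X_L(1)v\big)v^T
\]
it gives~(B). Apply Proposition~\ref{mix} with $Z=I$, and absorb $\delta I$ into the signal. This yields a $T$-periodic signal $L$ in $\cJ_{2\eps/3}$ such that $X_L(T)$ is the identity on a $k$-dimensional subspace $\Pi$. Hence (iv) fails.

Identify $\Pi$ with $\R^k$, let $\pi$ be a projection onto $\Pi$, and set
\begin{equation}\label{embed}
G(z)=X_L(T)z+\psi_\tau(\pi z)-\pi z .
\end{equation}
Then $G=\psi_\tau$ on $\Pi$, and $DG\to X_L(T)$ uniformly as $\tau\to0$. By Lemma~\ref{realize}, for all small $\tau$ the map $G$ is the period map of a system of class $\cJ_\eps$. This is the last assertion of the theorem.

A torus of dimension $k-1$ embeds smoothly in $\R^k\setminus\{0\}$. A linear flow on it with rationally independent frequencies extends to a compactly supported flow on $\R^k$ that fixes the origin. For all but countably many $\tau$, the time-$\tau$ map has dense orbits on the torus. Hence (iii) fails, and so does~(ii).
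\end{proof}

\begin{proof}[Proof of Theorem~\ref{narrow}]
(a) We may assume that $\eps$ is small. We verify the hypotheses of Proposition~\ref{mix} for
\[
\cK=\{A-B\Delta C:\|\Delta\|\le1+\eps\}.
\]
The ideal in (K2) contains $[\mathfrak g,\mathfrak g]=\mathfrak{sl}_n$, so (A) holds.

The rank condition forces $B\ne0$ and $C\ne0$. The controllable and unobservable subspaces are invariant under $\mathfrak g$, so $(A,B,C)$ is minimal.

To prove~(B), let $L=A-B\Delta(t)C$ with $\|\Delta(t)\|\le1$. Let $|v|=1$ and $x(t)=X_L(t)v$. If $Cx$ vanished on $[0,1]$, then $\dot x=Ax$ there, which contradicts observability. By compactness, $\max_{[0,1]}|Cx|$ has a positive lower bound independent of $L$ and $v$. The functions $Cx$ are uniformly Lipschitz. Hence $|Cx|\ge\beta$ on some interval $[t_1,t_2]\subset[0,1]$ of fixed length.

Let $|w-x(1)|\le\rho$. By controllability, there is a solution of $\dot\xi=A\xi+B\nu$ on $[t_1,t_2]$ with
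\[
\xi(t_1)=0,\qquad \xi(t_2)=X_L(t_2)X_L(1)^{-1}\big(w-x(1)\big),\qquad |\xi|+|\nu|=O(\rho).
\]
Put $y=C(x+\xi)$. On $[t_1,t_2]$, replace $\Delta$ by
\[
\Delta-(\nu+\Delta C\xi)\,y^T/|y|^2 .
\]
For small $\rho$ this gain has norm at most $1+\eps$. The new solution from $v$ equals $x+\xi$ on $[t_1,t_2]$, and it therefore reaches $w$ at time one. This proves~(B), and Proposition~\ref{mix} gives~(a).

\smallskip
(b) The proof of Theorem~\ref{main} gives a $T$-periodic signal $L$ in $\cJ_\eps$ and maps $G$ of the form~\eqref{embed}. These maps fix the origin, have a quasi-periodic torus, and have derivatives arbitrarily close to $X_L(T)$. Write $L=L_1+L_2$ with measurable periodic terms, $L_1\in\cJ$ and $\|L_2\|\le\eps$.

By fast switching, $L_1$ is a weak$^*$ limit of signals $Df_0(x_*(t))$ with $x_*$ a $T$-periodic step function. After modifying $x_*$ on a set of small measure, we may take it smooth. We can therefore choose $x_*$ so that the time-$T$ transition matrix of $Df_0(x_*)+L_2$ is as close to $X_L(T)$ as we wish. Lemma~\ref{realize} then gives an equation $\dot z=g(t,z)$ with period map $G$ such that
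\[
g(t,0)=0,\qquad\|\partial_zg(t,z)-Df_0(x_*(t))\|\le2\eps .
\]

Choose $R\le1$ so that $\|Df_0(x_*(t)+z)-Df_0(x_*(t))\|\le\eps$ for $|z|\le2R$. Conjugating $g$ by a dilation preserves the bounds above, so we may assume that the solutions on the torus stay in $|z|<R$. Let $\chi$ be a fixed smooth cutoff that equals one on the unit ball and vanishes outside the ball of radius two. Set $w=\dot x_*-f_0(x_*)$ and
\[
e(t,x_*(t)+z)=\chi(z/R)\big[g(t,z)-f_0(x_*(t)+z)+f_0(x_*(t))\big].
\]
The bracket vanishes at $z=0$, and its Jacobian has norm at most $3\eps$ for $|z|\le2R$. Hence $e$ and $\partial_xe$ are bounded by an absolute multiple of $\eps$. For $|z|<R$, the deviation $z=x-x_*$ obeys $\dot z=g(t,z)$, so the forced system has the required torus. Since $\eps$ was arbitrary, (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{conv}]
We follow the scheme of Smith (1986) and Li and Muldowney (1995). By Theorem~\ref{main}(ii), for some $\eps>0$ no time-invariant system of class $\cJ_\eps$ has a closed orbit. By (K3), the $\omega$-limit set of a bounded solution therefore consists of equilibria. Theorem~\ref{main}(iv), applied to constant signals, shows that each Jacobian has at most one eigenvalue on the imaginary axis. Now (K4) applies.
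\end{proof}

\section{An application: oscillations in networked systems}\label{nets}

Consider the network
\begin{equation}\label{net}
\dot x=-Dx+W_1f(t,W_2x)+v(t),
\end{equation}
where $D=\diag(d_1,\dots,d_n)$ with $0<d_1\le\dots\le d_n$, and the Jacobian of $f$ has norm at most $\gamma$. Its Jacobians lie in
\begin{equation}\label{netclass}
\cJ=\{-D+W_1\Delta W_2:\|\Delta\|\le\gamma\}.
\end{equation}
Ofir et al.\ (2022, Thm.~2) show that $k$-contraction holds when
\begin{equation}\label{old}
\gamma^2\sum_{i=1}^k\sigma_i^2(W_1)\sigma_i^2(W_2)<\frac1k\Big(\sum_{i=1}^kd_i\Big)^2 .
\end{equation}

\subsection{Exact thresholds}

\begin{Theorem}\label{thresholds}
Let $\cJ$ be the set~\eqref{netclass}, and let $2\le k\le n$.
\begin{itemize}
\item[(a)] If $D=\alpha I$, then $(\mathrm C_k)$ holds if and only if
\[
\gamma\sum_{i=1}^k\sigma_i(W_2W_1)<k\alpha .
\]
\item[(b)] If $W_1=W_2=I$, then $(\mathrm C_k)$ holds if and only if
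\[
d_1+\dots+d_k>k\gamma\qquad\text{or}\qquad d_{i+1}-d_i>2\gamma\ \text{ for some }i<k .
\]
\end{itemize}
\end{Theorem}

\begin{proof}
(a) Since $-\alpha I\in\cJ$, no index is dominated. By Corollary~\ref{nec}, $(\mathrm C_k)$ is equivalent to $k$-contractivity.

Let $W_2W_1=U\Sigma V^T$ be a reduced singular value decomposition, and take $\Delta=\gamma VU^T$. The nonzero eigenvalues of $W_1\Delta W_2$ are then the nonzero numbers $\gamma\sigma_i(W_2W_1)$. So the inequality is necessary.

For sufficiency, let $Q=(W_2^TW_2+s^2I)^{1/2}$ with $s>0$. Then $\|W_2Q^{-1}\|\le1$. For $J\in\cJ$, the Euclidean measure of $(QJQ^{-1})^{[k]}$ is therefore at most
\[
-k\alpha+\sum_{i=1}^k\sigma_i(QW_1\Delta W_2Q^{-1})\le-k\alpha+\gamma\sum_{i=1}^k\sigma_i(QW_1).
\]
As $s\to0$ we have $\sigma_i(QW_1)\to\sigma_i(W_2W_1)$, so this bound is negative for small $s$.

(b) Suppose that $d_{i+1}-d_i>2\gamma$ for some $i<k$. Put $P=\diag(-I_i,I_{n-i})$ and $\lambda=(d_i+d_{i+1})/2$. On $\cJ$,
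\[
J^TP+PJ+2\lambda P\preceq\big(2\gamma-(d_{i+1}-d_i)\big)I\prec0 .
\]
By (D1), every bundle either has dimension at most $i$ or is uniformly contracting. Hence $(\mathrm C_k)$ holds.

Suppose that there is no such gap. For $i<k$, the choice $\Delta=\frac12(d_{i+1}-d_i)\diag(-I_i,I_{n-i})$ is admissible and makes the $i$th and $(i+1)$st eigenvalues equal. By (D3) and Corollary~\ref{nec}, $(\mathrm C_k)$ is then equivalent to $k$-contractivity. The matrix $-D+\gamma I$ shows that $d_1+\dots+d_k>k\gamma$ is necessary for this, and the Euclidean measure shows that it is sufficient.
\end{proof}

For $k=2$, the second alternative in~(b) implies the first. So when $W_1=W_2=I$, condition~\eqref{old} with $k=2$ is exactly the condition for robust absence of quasi-periodic responses. For $k\ge3$ it is no longer necessary, because a gap between decay rates can replace it.

\subsection{Excitatory Hopfield networks}

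\begin{Corollary}\label{hop}
Let $n\ge3$, let $W$ be Metzler and irreducible, and consider
\[
\dot x=-Dx+W\tanh(x)+v,
\]
with $D$ as above and $\tanh$ applied componentwise. Suppose that
\[
\sigma_1(W)+\sigma_2(W)+\sigma_3(W)<d_1+d_2+d_3 .
\]
If $v$ is constant, then every solution converges to an equilibrium. If $v$ is bounded, measurable and periodic, then there is no quasi-periodic torus of positive dimension.
\end{Corollary}

\begin{proof}
Solutions are bounded in forward time. Choose an interval that contains all coordinates of the solutions under consideration, and continue $\tanh$ affinely and $C^1$ outside it. The modified system has Jacobians in
\[
\{-D+W\diag(s):s\in[s_0,1]^n\}
\]
for some $s_0>0$. These matrices are Metzler and irreducible. The Euclidean measure of their third additive compounds is at most $\sum_{i=1}^3(\sigma_i(W)-d_i)<0$. Corollary~\ref{cones} gives $(\mathrm C_2)$, and Theorems~\ref{main} and~\ref{conv} apply.
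\end{proof}

\begin{Example}
Take two populations of $l\ge2$ neurons each, with $D=I$, $v=0$ and
\[
W=\frac{1.3}{l}\diag(\mathbf 1\mathbf 1^T,\mathbf 1\mathbf 1^T)+N .
\]
Here $\mathbf 1\in\R^l$ is the vector of ones, and $N$ is any nonnegative irreducible matrix with $\|N\|\le0.1$. It need not be symmetric. The three largest singular values of $W$ sum to at most $2.9$, so every solution converges.

The Jacobian at the origin has two eigenvalues within $0.1$ of $0.3$. Hence the network is not $2$-contractive in any metric, and it is not $1$-dominant in the sense of (D1).
\end{Example}

\section{Conclusion}\label{end}

For systems on $\R^n$ described by a compact convex set of Jacobians, the robust absence of $C^1$ quasi-periodic $(k-1)$-tori under periodic time variation has an exact description. One splits the linearized dynamics as finely as dominance allows, and asks for $k$-contraction, in forward or backward time, in each part of dimension at least $k$. For $k=2$ the same condition gives convergence of time-invariant systems, including some whose equilibria have two or more unstable directions.

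Several questions remain. Condition $(\mathrm C_k)$ is not in general a finite algebraic test, and a convergent hierarchy of matrix inequalities for it would be useful. Our proof uses backward iterates on all of $\R^n$, so it does not cover Jacobian bounds that hold only on a forward invariant region. It also leaves open whether tori that are merely continuous are excluded.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item D. Angeli, M. A. Al-Radhawi and E. D. Sontag. A robust Lyapunov criterion for non-oscillatory behaviors in biological interaction networks. \emph{IEEE Trans. Automat. Control}, 67, 2022. arXiv:2009.10702.
\item J. Bochi and C. Bonatti. Perturbation of the Lyapunov spectra of periodic orbits. \emph{Proc. London Math. Soc.}, 105:1--48, 2012.
\item J. Bochi and N. Gourmelon. Some characterizations of domination. \emph{Math. Z.}, 263:221--231, 2009.
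\item C. Bonatti, L. J. D\'iaz and E. R. Pujals. A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources. \emph{Ann. of Math.}, 158:355--418, 2003.
\item C. Bonatti, L. J. D\'iaz and M. Viana. \emph{Dynamics Beyond Uniform Hyperbolicity}. Springer, 2005.
\item R. W. Brockett. Linear feedback systems and the groups of Galois and Lie. \emph{Linear Algebra Appl.}, 50:45--60, 1983.
\item A. Cecilia, S. Zoboli, D. Astolfi, U. Serres and V. Andrieu. Generalized Lyapunov conditions for $k$-contraction: analysis and feedback design. arXiv:2311.18388, 2023.
\item M. A. Cohen and S. Grossberg. Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. \emph{IEEE Trans. Systems, Man, and Cybernetics}, 13:815--826, 1983.
\item F. Colonius and W. Kliemann. \emph{The Dynamics of Control}. Birkh\"auser, 2000.
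\item F. Forni and R. Sepulchre. Differential dissipativity theory for dominance analysis. \emph{IEEE Trans. Automat. Control}, 64:2340--2351, 2019.
\item J. K. Hale and G. Raugel. Convergence in gradient-like systems with applications to PDE. \emph{Z. Angew. Math. Phys.}, 43:63--124, 1992.
\item M. W. Hirsch. Systems of differential equations that are competitive or cooperative. V. Convergence in 3-dimensional systems. \emph{J. Differential Equations}, 80:94--106, 1989.
\item V. Jurdjevic and H. J. Sussmann. Control systems on Lie groups. \emph{J. Differential Equations}, 12:313--329, 1972.
\item M. Y. Li and J. S. Muldowney. On R. A. Smith's autonomous convergence theorem. \emph{Rocky Mountain J. Math.}, 25:365--378, 1995.
\item M. Y. Li and J. S. Muldowney. A geometric approach to global-stability problems. \emph{SIAM J. Math. Anal.}, 27:1070--1083, 1996.
\item M. Y. Li and J. S. Muldowney. Dynamics of differential equations on invariant manifolds. \emph{J. Differential Equations}, 168:295--320, 2000.
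\item A. Matveev and A. Pogromsky. Contraction theory: Hausdorff--Riemann measures as set-based Lyapunov functions. arXiv:2603.02797, 2026.
\item F. A. Miranda-Villatoro, F. Forni and R. Sepulchre. Analysis of Lur'e dominant systems in the frequency domain. \emph{Automatica}, 98:76--85, 2018.
\item J. S. Muldowney. Compound matrices and ordinary differential equations. \emph{Rocky Mountain J. Math.}, 20:857--872, 1990.
\item R. Ofir, A. Ovseevich and M. Margaliot. Contraction and $k$-contraction in Lurie systems with applications to networked systems. arXiv:2212.13440, 2022.
\item C. C. Pugh. An improved closing lemma and a general density theorem. \emph{Amer. J. Math.}, 89:1010--1021, 1967.
\item L. A. B. San Martin and P. A. Tonelli. Semigroup actions on homogeneous spaces. \emph{Semigroup Forum}, 50:59--88, 1995.
\item B. Schwarz. Totally positive differential systems. \emph{Pacific J. Math.}, 32:203--229, 1970.
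\item J. F. Selgrade. Isolated invariant sets for flows on vector bundles. \emph{Trans. Amer. Math. Soc.}, 203:359--390, 1975.
\item J. Smillie. Competitive and cooperative tridiagonal systems of differential equations. \emph{SIAM J. Math. Anal.}, 15:530--534, 1984.
\item R. A. Smith. Some applications of Hausdorff dimension inequalities for ordinary differential equations. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 104:235--259, 1986.
\item C. Wu, I. Kanevskiy and M. Margaliot. $k$-contraction: theory and applications. \emph{Automatica}, 136:110048, 2022.
\end{list}}

\end{document}
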